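\documentclass[11pt,a4paper]{amsart}
\usepackage[top=3.5cm,bottom=3.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Zq}{\Z/q\Z}
\newcommand{\code}{\mathcal{C}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ent}{\mathsf{H}}
\newcommand{\LW}{\operatorname{wt}_{\mathsf{L}}}
\newcommand{\HW}{\operatorname{wt}_{\mathsf{H}}}
\newcommand{\LD}{\operatorname{d}_{\mathsf{L}}}
\newcommand{\HD}{\operatorname{d}_{\mathsf{H}}}
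\newcommand{\SL}{\operatorname{SL}}
\newcommand{\mw}{\overline{w}}

\title{Monomially invariant bounds on the minimal Lee distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study upper bounds on the minimum Lee distance of linear codes over $\Z/p^s\Z$ that are invariant under monomial equivalence. We give such a bound which is never weaker than the filtration bound of Bariffi and Weger or the later bounds of Alderson. For every code of length $n$ and minimum Hamming distance $\HD$, it is within a factor $60n/\HD$ of the best invariant bound. For fixed length $n$ and rank $0<K<n$, this factor drops to $1+o(1)$ for almost all codes as $p^s\to\infty$. We then treat, for invariant bounds, the question of Bariffi and Weger on the density of optimal codes. For fixed $0<K<n$, the optimal codes of every invariant bound are sparse as $p^s\to\infty$. Over a fixed ring and for $n\to\infty$, a random free code of limiting rate in $(0,1)$ attains some invariant bound, with high probability, if and only if it has a codeword of minimum Lee weight and additive order at most $4$. In particular, over $\Z/3^s\Z$ and at small rates, an explicit bound is attained by almost all free codes.
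\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Lee metric \cite{lee} compares two words over an integer residue ring by adding up the cyclic distances between their entries. Its theory of optimal codes differs markedly from that of the Hamming metric, where almost every linear code over a large field meets the Singleton bound.

Singleton-like bounds for Lee-metric codes over $\Z/p^s\Z$ were given by Shiromoto \cite{shiromoto} and by Alderson and Huntemann \cite{AH}, and Byrne and Weger \cite{ByW} showed that very few codes attain them. Bariffi and Weger \cite{BW} obtained a sharper bound from the filtration of a code by the ideals $\langle p^i\rangle$. They argued that its optimal codes are not sparse as $s\to\infty$, and asked whether some bound has dense optimal codes as $s$, $p$ or the length $n$ grows. Since then, Alderson \cite{alderson} has improved the bounds in terms of length and rank, and Tang \cite{tang} has derived bounds from generalized Hamming weights.

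The question requires some restriction on the bound, because the minimum distance is a bound on itself. A natural one is suggested by the existing results. The filtration bound, and every bound in terms of length, subtype, support subtype and generalized Hamming weights, is unchanged when the coordinates are multiplied by units. We call such bounds \emph{invariant}. The best invariant bound is the largest minimum Lee distance $D(\code)$ of a code monomially equivalent to $\code$. Writing $q=p^s$ and $|\code|=q^k$, we prove the following.

\begin{enumerate}
\item There is an explicit invariant bound $B(\code)$ which, for every nonzero code, is at most the filtration bound, at most Alderson's bounds and at most $nq^{1-k/n}$. No invariant bound improves it by more than a factor $60n/\HD(\code)$ on any code (Theorems \ref{thm:bound} and \ref{thm:every}, Proposition \ref{prop:compare}).
\item Fix $0<K<n$ and let $q\to\infty$. For almost all codes of rank $K$, both $B(\code)$ and $D(\code)$ equal $(\gamma_n+o(1))q^{1-k/n}$, where $\gamma_n^n/n!$ is the lattice packing density of the cross-polytope. Moreover, the optimal codes of \emph{every} invariant bound are sparse (Theorem \ref{thm:alphabet}, Corollary \ref{cor:rank}). This includes the filtration bound, and so corrects the density statement of \cite{BW}.
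\item Fix $q$ and let $n\to\infty$, with a subtype of limiting proportions and $K/n\to R\in(0,1)$. With high probability, a random code attains some invariant bound if and only if it has a minimum weight codeword of additive order at most $4$ (Theorem \ref{thm:length}). For free codes, optimal codes are thus always sparse if $p\geq5$, or if $p=2$ and $s\geq3$. For $p=3$ and small $R$, however, the bound $\LD\leq3^{s-1}\HD$ has dense optimal codes (Corollary \ref{cor:free}).
\end{enumerate}

The bound $B$ applies classical arguments of Plotkin, Elias and Minkowski to shortened filtration subcodes; see \cite{WG,berlekamp} for their Lee-metric forms and \cite{EVY,HKNSV} for the link with lattices. Our main contributions are the optimality of $B$ and the results on density. Averaging over column multipliers is the classical way to find good alternant codes \cite[Chapter 12]{MS}. The one deep result that we use is the equidistribution of Hecke points \cite{COU,EO}, see also \cite{GM}. The role of subgroups for random group codes is known from \cite{CF,SP}, and the near-independence of low-weight codewords was established for the Hamming metric over fields in \cite{HHLT}.

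Section \ref{sec:prelim} fixes the notation and recalls the earlier bounds. Section \ref{sec:bound} contains the new bound and its optimality for every code. Sections \ref{sec:alphabet} and \ref{sec:length} deal with the density of optimal codes for large alphabets and for large lengths. We give a numerical comparison in Section \ref{sec:comparison} and close with open problems in Section \ref{sec:conclusions}.

\section{Preliminaries}\label{sec:prelim}

Let $p$ be a prime, $s\geq1$ and $q=p^s$. Logarithms are natural, and the \emph{order} of a vector is its additive order.

\subsection{Ring-Linear Codes and the Lee Metric}\hfill\\
A \emph{code} is a nonzero submodule $\code\subseteq(\Zq)^n$. It has \emph{subtype} $(k_0,\ldots,k_{s-1})$ if $\code\cong\bigoplus_i(\Z/p^{s-i}\Z)^{k_i}$. Its \emph{rank} is $K=\sum_ik_i$, we put $k=\log_q|\code|$, and $\code$ is \emph{free} if $k=K$. The \emph{filtration subcodes} are $\code_i=\code\cap p^i(\Zq)^n$ for $0\leq i\leq s-1$, and $\code_{s-1}$ is the \emph{socle}. For $S\subseteq\{1,\ldots,n\}$, let $\code_i(S)$ consist of the words of $\code_i$ that vanish outside $S$, and let $\code(S)=\code_0(S)$.

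The \emph{Lee weight} of $a\in\{0,\ldots,q-1\}$ is $\LW(a)=\min\{a,q-a\}$, and it is extended additively to vectors. We write $\LD(\code)$ and $\HD(\code)$ for the minimum Lee and Hamming distances. The largest Lee weight in $\langle p^i\rangle$ is $M_i=\lfloor p^{s-i}/2\rfloor p^i\geq q/3$, and $M=M_0$. The mean Lee weight of $\Z/Q\Z$ is
\[
\mw_Q=\frac Q4\quad\text{for even }Q,\qquad\mw_Q=\frac{Q^2-1}{4Q}\quad\text{for odd }Q.
\]
The following form of Plotkin's argument goes back to Wyner and Graham \cite{WG}.

\begin{lemma}\label{lem:plotkin}
Let $A,A'$ be independent and identically distributed in $\Z/Q\Z$, with values in a translate of $\{0,\ldots,t\}$. Then $\E\LW(A-A')\leq\min\{t/2,\mw_Q\}$.
\end{lemma}
\begin{proof}
After a translation we may view $A,A'$ as integers in $\{0,\ldots,t\}$, and then $\E|A-A'|=\sum_{j=1}^t2\,\prob(A<j)\prob(A\geq j)\leq t/2$. Next, let $f(\theta)$ be the probability that $A$ lies in the half circle $[\theta,\theta+Q/2)$ of $\R/Q\Z$. Then $\E\LW(A-A')=\int_0^Qf(\theta)(1-f(\theta))\,d\theta$. This is a concave and translation invariant function of the law of $A$, so the uniform law maximizes it.
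\end{proof}

\subsection{Singleton-like Bounds over $\Z/p^s\Z$}\hfill\\
For a vector $u$ of $n$ units, let $u\star\code$ be the code obtained by multiplying the $j$-th coordinate by $u_j$ for all $j$.

\begin{definition}
A \emph{bound} is a function $b$ on codes with $\LD(\code)\leq b(\code)$ for all $\code$. A code is \emph{optimal} for $b$ if equality holds. The bound is \emph{invariant} if $b(u\star\code)=b(\code)$ for all $u$ and $\code$. We put
\[
D(\code)=\max_u\LD(u\star\code).
\]
\end{definition}

The function $D$ is an invariant bound, and every invariant bound is at least $D$. Hence a code is optimal for some invariant bound exactly when $\LD(\code)=D(\code)$. A set of codes is \emph{dense}, respectively \emph{sparse}, in a sequence of families if its proportion tends to $1$, respectively $0$.

If $c\in\code_i$ has an entry of Lee weight $p^i$, then
\begin{equation}\label{eq:filtration}
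\LD(\code)\leq p^i+(\HW(c)-1)M_i.
\end{equation}
The filtration bound of \cite[Section 6]{BW} arises by taking for $c$ a row of a systematic generator matrix of a suitable $\code_i$. If this row has $n'$ zeros in the last $n-K$ positions, the right-hand side is $p^i+(n-K-n')M_i$. We let $F(\code)$ be the minimum of \eqref{eq:filtration} over all $i$ and $c$, which is the strongest form of that bound. It is invariant, since any entry generating $\langle p^i\rangle$ becomes $p^i$ in a unit multiple of $c$.

Alderson \cite[Corollary 14, Theorem 18, Lemma 24]{alderson} shows that
\begin{align}
\LD(\code)&\leq p^{s-1}\Big\lfloor\frac{p}{p-1}\,\mw_p\HD(\code)\Big\rfloor,\label{eq:ald1}\\
\LD(\code)&\leq p^{s-1}\big\lfloor\mw_p\HD(\code)+1\big\rfloor\qquad\text{if }K\geq2\text{ and }\HD(\code)=n-K+1.\label{eq:ald2}
\end{align}
His bounds in terms of length and rank for $K<n$ \cite[Theorem 27]{alderson} follow from these by estimating $\HD(\code)$.

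\subsection{Lattices}\hfill\\
The preimage $\Lambda(\code)\subseteq\Z^n$ of a code is a lattice of covolume $q^{n-k}$. Let $\lambda(L)$ be the least $\ell_1$-norm of a nonzero vector of a lattice $L$. Then
\begin{equation}\label{eq:lattice}
\lambda(\Lambda(\code))=\min\{q,\LD(\code)\}.
\end{equation}
Let $\mathcal X=\SL_n(\Z)\backslash\SL_n(\R)$ be the space of lattices $\Z^ng$ of covolume one, with its invariant probability measure $\mu$. The function $\lambda$ is continuous on $\mathcal X$, and we denote its supremum by $\gamma_n$. Thus $\gamma_n^n/n!$ is the lattice packing density of the cross-polytope, and $\gamma_n\leq(n!)^{1/n}$ by Minkowski's theorem. We write $\overline L$ for the dilate of $L$ of covolume one, and $\overline A=(\det A)^{-1/n}A$ for a matrix of positive determinant.

\begin{theorem}[\cite{EO}, see also \cite{COU}]\label{thm:hecke}
Let $n\geq2$ and let $\Gamma$ have finite index in $\SL_n(\Z)$. Let $A_1,A_2,\ldots$ be rational matrices of positive determinant with $|\Gamma\backslash\Gamma A_\nu\Gamma|\to\infty$. Then, for every $g\in\SL_n(\R)$ and every bounded continuous function $f$ on $\Gamma\backslash\SL_n(\R)$, the mean of $f(\Gamma\overline Ag)$ over the cosets $\Gamma A\subseteq\Gamma A_\nu\Gamma$ converges to the integral of $f$ with respect to the invariant probability measure.
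\end{theorem}

\section{A Bound from Shortened Filtration Subcodes}\label{sec:bound}

Each of \eqref{eq:filtration}--\eqref{eq:ald2} controls at most one entry of a codeword and pays a constant multiple of $q$ for each of the others. It is far more efficient to make many entries moderately small at once.

\begin{theorem}\label{thm:bound}
Let $\code\subseteq(\Zq)^n$ be a code.
\begin{enumerate}
\item Let $0\leq i\leq s-1$, $Q=p^{s-i}$ and $1\leq t\leq Q-1$. Let $P$ and $T$ be disjoint sets of positions such that each coordinate in $P$ maps $\code_i(P)$ onto $\langle p^i\rangle$, where $P=\emptyset$ is allowed. If
\[
N:=\left\lceil\frac{|\code_i(P\cup T)|}{|\code_i(P)|}\Big(\frac{t+1}{Q}\Big)^{|T|}\right\rceil\geq2,
\]
then
\[
\LD(\code)\leq p^i\left\lfloor|P|\,\mw_Q+\frac{N}{N-1}\,|T|\min\Big\{\frac t2,\mw_Q\Big\}\right\rfloor.
\]
\item If $|S|=w\geq1$ and $|\code(S)|>\gamma_w^w$, then $\LD(\code)\leq\gamma_w\,q\,|\code(S)|^{-1/w}$.
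\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, divide by $p^i$ and view $\code_i$ as a code over $\Z/Q\Z$. This divides all Lee weights by $p^i$. The projection of $\code_i(P\cup T)$ to $T$ has $|\code_i(P\cup T)|/|\code_i(P)|$ elements. By averaging, some translate of $\{0,\ldots,t\}^T$ contains $N$ of them. Draw two of these $N$ elements independently and uniformly, and apply Lemma \ref{lem:plotkin} in each coordinate. As they are distinct with probability $(N-1)/N$, the projection contains a nonzero vector of weight at most $\frac N{N-1}|T|\min\{t/2,\mw_Q\}$. Its preimages form a coset of $\code_i(P)$, on which each coordinate in $P$ is uniformly distributed. One of them therefore has weight at most $|P|\,\mw_Q$ on $P$.

For the second part, view $\code(S)$ as a code of length $w$. Its lattice has covolume $q^w/|\code(S)|$, and hence a nonzero vector of norm at most $\gamma_wq|\code(S)|^{-1/w}<q$. Now use \eqref{eq:lattice}.
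\end{proof}

\begin{definition}
Let $B(\code)$ be the least of the bounds in Theorem \ref{thm:bound}, and let
\[
B_0(\code)=\min\big\{\,|S|\,q\,|\code(S)|^{-1/|S|}\ :\ \code(S)\neq0\,\big\}.
\]
\end{definition}

Both are unchanged when $\code$ is replaced by $u\star\code$.

\begin{proposition}\label{prop:compare}
For every code we have $B(\code)\leq B_0(\code)\leq nq^{1-k/n}$ and $B(\code)\leq F(\code)$. Moreover, $B(\code)$ is at most the right-hand side of \eqref{eq:ald1}, and at most that of \eqref{eq:ald2} whenever the latter applies.
\end{proposition}
\begin{proof}
We only need the first part of Theorem \ref{thm:bound}. Let $\code(S)\neq0$ and $w=|S|$. Take $i=0$, $P=\emptyset$, $T=S$ and $t=\lfloor q|\code(S)|^{-1/w}\rfloor$. Then $1\leq t\leq q-1$ and $N\geq2$, so $B(\code)\leq wt$. This gives $B\leq B_0$, and $S=\{1,\ldots,n\}$ gives $B_0\leq nq^{1-k/n}$.

Let $c$ be as in \eqref{eq:filtration}, with support $T$ of size $w$, and take $P=\emptyset$. If $w=1$, then $t=1$ gives $N=2$ and $B(\code)\leq p^i$. In general, $t=Q-1$ gives $N\geq Q$ and
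\begin{equation}\label{eq:row}
B(\code)\leq p^i\lfloor w\nu\rfloor,\qquad\nu=\frac{Q}{Q-1}\,\mw_Q.
\end{equation}
Here $\nu=(Q+1)/4$ for odd $Q$ and $\nu=Q^2/(4Q-4)$ for even $Q$. In both cases $2\nu\leq1+\lfloor Q/2\rfloor$, and thus also $\nu\leq\lfloor Q/2\rfloor$. So $w\nu\leq1+(w-1)\lfloor Q/2\rfloor$ for $w\geq2$, which proves $B\leq F$.

The socle contains a word of Hamming weight $\HD(\code)$, and for this word \eqref{eq:row} is \eqref{eq:ald1}. In the case of \eqref{eq:ald2}, the socle is an MDS code of dimension $K\geq2$ over $\F_p$. Take $i=s-1$, $|P|=\HD(\code)$, $|T|=1$ and $t=1$. Then $|\code_i(P)|=p$, $|\code_i(P\cup T)|=p^2$ and $N=2$, and we obtain \eqref{eq:ald2}.
\end{proof}

\subsection{Optimality under Monomial Equivalence}\hfill\\
We now show that already the simple expression $B_0$ determines the best invariant bound of every code, up to a factor that does not depend on the ring.

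\begin{theorem}\label{thm:every}
Every code $\code\subseteq(\Zq)^n$ satisfies
\[
\frac{\HD(\code)}{60\,n}\,B_0(\code)\leq D(\code)\leq B(\code)\leq B_0(\code).
\]
\end{theorem}
\begin{proof}
Only the first inequality remains to be shown. Let $a\in\Zq$ have order $Q>1$ and let $v$ be a uniformly random unit. Then $va$ is uniform among the elements of order $Q$. There are at least $Q/2$ of these, and at most $2xQ/q$ of them have Lee weight at most $x$. Hence $\prob(\LW(va)\leq x)\leq4x/q$ for all $x\geq0$, that is, $\LW(va)$ stochastically dominates a uniform variable on $[0,q/4]$.

Let $u$ be a vector of independent uniform units. By comparison with the volume of a simplex, a word $c$ of Hamming weight $w\geq1$ satisfies
\[
\prob\big(\LW(u\star c)\leq d\big)\leq\frac{(4d/q)^w}{w!}.
\]
If $\code(S)\neq0$ and $|S|=w$, then $w\geq\HD(\code)$ and $|\code(S)|\leq(wq/B_0(\code))^w$. We use $\binom nw\leq(en/w)^w$ and $w^w/w!\leq e^w$. The expected number of nonzero words of $u\star\code$ of weight at most $d$ is then at most
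\[
\sum_{w=\HD(\code)}^n\binom nw\frac{w^w}{w!}\Big(\frac{4d}{B_0(\code)}\Big)^w\leq\sum_{w\geq1}\Big(\frac{4e^2nd}{\HD(\code)B_0(\code)}\Big)^w.
\]
For $d=\HD(\code)B_0(\code)/(60n)$ the ratio of this series is $e^2/15<1/2$. The sum is less than $1$, so $\LD(u\star\code)>d$ for some $u$.
\end{proof}

Over a prime field, the result is a statement about the generalized Hamming weights $d_r=\min\{|S|:\dim\code(S)\geq r\}$.

\begin{corollary}\label{cor:ghw}
Let $\code\subseteq\F_p^n$ have dimension $k$. The largest minimum Lee distance of a code monomially equivalent to $\code$ is, within a factor $60n/d_1$, equal to
\[
B_0(\code)=\min_{1\leq r\leq k}d_r\,p^{1-r/d_r}.
\]
\end{corollary}
\begin{proof}
The function $w\mapsto wp^{1-r/w}$ is increasing, which gives the formula for $B_0$.
\end{proof}

\section{Density of Optimal Codes for Large Alphabets}\label{sec:alphabet}

We begin with an elementary estimate for the filtration bound.

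\begin{proposition}\label{prop:filtration}
Let $\code$ be a uniformly random free code of rank $K$, with $0<K<n$. For $0<x<q/3$ we have $\prob(F(\code)\leq x)\leq n(x/q)^{n-K}$. In particular, if $nq^{-K/n}<1/3$, then
\[
\prob\big(\LD(\code)=F(\code)\big)\leq n^{n-K+1}q^{-K(n-K)/n}.
\]
\end{proposition}
\begin{proof}
We may assume $x\geq1$. Let $i$ be maximal with $p^i\leq x$, and let $Q=q/p^i\geq q/x$. Since $M_j\geq q/3$ for all $j$, the inequality $F(\code)\leq x$ must come from a word of Hamming weight one. So $\code$ contains $p^i$ times a standard basis vector. By symmetry, a given vector of order $Q$ lies in $\code$ with probability $Q^K(1-p^{-K})/(Q^n(1-p^{-n}))\leq Q^{K-n}$. This proves the first claim, and the second follows with $x=nq^{1-K/n}\geq\LD(\code)$.
\end{proof}

Thus the free codes that are optimal for the filtration bound are sparse also as $s\to\infty$. The opposite conclusion in the arXiv version of \cite{BW} rests on the probability that the bound takes a given value, rather than on the probability that it is attained. The next theorem shows that no invariant bound can do better in this respect.

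\begin{theorem}\label{thm:alphabet}
Fix $n\geq2$. Consider a sequence of rings $\Zq$ and subtypes along which the number of codes of length $n$ with the given subtype tends to infinity. Let $\code$ be uniformly distributed among these codes. Then:
\begin{enumerate}
\item from some point on, all these codes satisfy $B(\code)\leq\gamma_nq^{1-k/n}$;
\item $D(\code)/q^{1-k/n}\to\gamma_n$ in probability, and hence $B(\code)/D(\code)\to1$ in probability;
\item $\prob(\LD(\code)=D(\code))\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
A code of size $z$ is a subset of the at most $z^n$ vectors annihilated by $z$. So the number of such codes is bounded in terms of $z$ and $n$. Hence $|\code|\to\infty$, and (1) follows from the second part of Theorem \ref{thm:bound}.

For (2), the idea is that dividing the coordinates by $n$ nearly equal primes replaces $\Lambda(\code)$, up to a small distortion, by a random sublattice. Disjoint sets of primes give independent trials. Passing to a subsequence, we may assume that $p$ is constant or tends to infinity.

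\emph{Step 1: the scalings.} Fix $0<\varepsilon<\gamma_n$ and a continuous function $\phi:\mathcal X\to[0,1]$ which is not identically zero and vanishes where $\lambda\leq\gamma_n-\varepsilon$. By the prime number theorem there are pairwise disjoint sets $\{\ell_{b,1},\ldots,\ell_{b,n}\}$ of $n$ primes, for $b=1,2,\ldots$, with $\max_j\ell_{b,j}\leq(1+\varepsilon)\min_j\ell_{b,j}$. If $p$ is constant, we choose them to avoid $p$. Put $\Delta_b=\operatorname{diag}(\ell_{b,1},\ldots,\ell_{b,n})$ and $N_b=\det\Delta_b$.

For $L\in\mathcal X$, let $\phi_b(L)$ be the mean of $\phi(\overline{L'})$ over all sublattices $L'\subseteq L$ of index $N_b$. As $N_b$ is squarefree, these sublattices correspond to the cosets in $\SL_n(\Z)\Delta_b\SL_n(\Z)$, and there are at least $N_b$ of them. Theorem \ref{thm:hecke} gives $\phi_b(L)\to\int\phi\,d\mu>0$ for every $L$. By dominated convergence we can fix $m$ such that
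\[
I:=\int_{\mathcal X}\prod_{b=1}^m(1-\phi_b)\,d\mu<\varepsilon.
\]
Let $N=N_1\cdots N_m$. From some point on $p\nmid N$, so $u_b=(\ell_{b,1}^{-1},\ldots,\ell_{b,n}^{-1})$ is a vector of units for $b\leq m$. We have
\[
\Lambda(u_b\star\code)=L_b\Delta_b^{-1},\qquad\text{where }L_b=\Lambda(\code)\cap\Z^n\Delta_b
\]
has covolume $N_bq^{n-k}$. If $\phi(\overline{L_b})>0$, then $\lambda(L_b)>(\gamma_n-\varepsilon)N_b^{1/n}q^{1-k/n}$. The entries of $\Delta_b$ are at most $(1+\varepsilon)N_b^{1/n}$, so \eqref{eq:lattice} yields $\LD(u_b\star\code)>\frac{\gamma_n-\varepsilon}{1+\varepsilon}q^{1-k/n}$. Therefore
\begin{equation}\label{eq:trials}
\prob\Big(D(\code)\leq\frac{\gamma_n-\varepsilon}{1+\varepsilon}\,q^{1-k/n}\Big)\leq\E\prod_{b=1}^m\big(1-\phi(\overline{L_b})\big).
\end{equation}

\emph{Step 2: the right-hand side of \eqref{eq:trials} tends to $I$.} By the Smith normal form, the lattices $\Lambda(\code)$ form one orbit under $\SL_n(\Z)$. Let $\Gamma$ be the principal congruence subgroup of level $N$. It is normal and of fixed index, so the orbit splits into $\Gamma$-orbits of a common size tending to infinity.

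Take one of them, containing $\Z^nA$, where $A$ is an integer matrix of determinant $q^{n-k}$. The map $\Gamma A'\mapsto\Z^nA'$ from $\Gamma\backslash\Gamma A\Gamma$ onto this orbit is $\Gamma$-equivariant, so its fibres have equal size. Put
\[
Z_b=\{z\in\Z^n:zA\in\Z^n\Delta_b\}.
\]
Since $A$ is invertible modulo $N$, this lattice has index $N_b$ in $\Z^n$. Every $A'\in\Gamma A\Gamma$ is congruent to $A$ modulo $N$, whence $\Z^nA'\cap\Z^n\Delta_b=Z_bA'$. The group $\Gamma$ preserves each $Z_b$, so
\[
f(\Gamma g)=\prod_{b=1}^m\big(1-\phi(\overline{Z_bg})\big)
\]
is a well-defined bounded continuous function on $\Gamma\backslash\SL_n(\R)$. The mean of the product in \eqref{eq:trials} over our $\Gamma$-orbit is the mean of $f(\Gamma\overline{A'})$ over $\Gamma\backslash\Gamma A\Gamma$. Only finitely many functions $f$ occur. By Theorem \ref{thm:hecke}, this mean differs from $\int f$ by $o(1)$, uniformly over the $\Gamma$-orbits.

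Finally, $\Gamma\backslash\SL_n(\Z)\cong\prod_{\ell\mid N}\SL_n(\F_\ell)$, and each factor acts transitively on the hyperplanes of $\F_\ell^n$. For a uniform element $\tau$ of this group, the lattices $Z_1\tau,\ldots,Z_m\tau$ are thus independent and uniform among the sublattices of index $N_1,\ldots,N_m$. Averaging over the fibres of $\Gamma\backslash\SL_n(\R)\to\mathcal X$ gives $\int f=I$. As $\varepsilon$ was arbitrary, (2) follows from \eqref{eq:trials} and (1).

\emph{Step 3: sparsity.} Eventually $\gamma_nq^{1-k/n}<q$, and then $\LD(\code)=\lambda(\overline{\Lambda(\code)})\,q^{1-k/n}$ by \eqref{eq:lattice}. By (2) and Theorem \ref{thm:hecke} for $\Gamma=\SL_n(\Z)$, we get for every $\varepsilon>0$
\[
\limsup\prob\big(\LD(\code)=D(\code)\big)\leq\mu(\lambda\geq\gamma_n-\varepsilon).
\]
As $\varepsilon\to0$, the right-hand side tends to $\mu(\lambda=\gamma_n)$. This is zero, because the set $\{g\in\SL_n(\R):\|zg\|_1=\gamma_n\}$ is null for each nonzero $z\in\Z^n$.
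\end{proof}

\begin{corollary}\label{cor:rank}
Fix $0<K<n$ and let $q\to\infty$ through prime powers. Among the free codes of rank $K$, and also among all codes of rank $K$, almost all codes have $B(\code)$ and $D(\code)$ equal to $(\gamma_n+o(1))q^{1-k/n}$, and the optimal codes of every invariant bound are sparse.
\end{corollary}
\begin{proof}
There are at least $q$ free codes of rank $K$, so Theorem \ref{thm:alphabet} applies to them. There are at most $s^K\leq(\log_2q)^K$ subtypes of rank $K$. Those with fewer than $\sqrt q$ codes therefore contribute a vanishing proportion. The conclusions hold uniformly over the remaining subtypes, since the theorem applies to every sequence of them.
\end{proof}

We also obtain the asymptotic value of the function $\Phi(n,K,p^s)$ of \cite{alderson}, the largest minimum Lee distance of a code of length $n$ and rank $K$. For fixed $0<K<n$ and $p\to\infty$,
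\begin{equation}\label{eq:Phi}
\Phi(n,K,p^s)=(\gamma_n+o(1))\,p^{s-K/n},
\end{equation}
whereas the bounds \eqref{eq:ald1} and \eqref{eq:ald2} are of order $p^s$. Indeed, the upper estimate is Theorem \ref{thm:bound} with $|\code|\geq p^K$, and the lower one is Theorem \ref{thm:alphabet} for the subtype $(0,\ldots,0,K)$.

\section{Density of Optimal Codes for Large Lengths}\label{sec:length}

In this section $q$ is fixed and $n\to\infty$. The code $\code$ is uniformly distributed among the codes of a subtype satisfying
\begin{equation}\label{eq:rates}
k_i/n\to R_i\quad(0\leq i\leq s-1),\qquad0<R:=R_0+\cdots+R_{s-1}<1.
\end{equation}
We write $\ent$ for the Shannon entropy and use the standard counting estimates of the method of types \cite[Chapter 2]{CK}.

For $1\leq j\leq s$, let $U_j=\langle p^{s-j}\rangle$ be the subgroup of $\Zq$ of order $p^j$. The group $G=(\Zq)^n/\code$ depends, up to isomorphism, only on $n$ and the subtype, and
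\[
\rho_j:=\lim_{n\to\infty}\frac1n\log|p^{s-j}G|=\log p\,\sum_{a=1}^j(1-R_0-\cdots-R_{s-a}).
\]
Thus $0<\rho_j<j\log p$. The summands are non-decreasing in $a$, so $\rho_{a+b}\geq\rho_a+\rho_b$.

Let $h_j(\tau)$ be the largest entropy of a distribution on $U_j$ of mean Lee weight at most $\tau$. It increases continuously and strictly from $0$ to $j\log p$ on $[0,p^{s-j}\mw_{p^j}]$. In the interior of this interval the maximizer is unique, and it is the distribution of mean weight $\tau$ proportional to $e^{-\beta\LW(\cdot)}$ for some $\beta>0$. Define $\delta_j$ by $h_j(\delta_j)=\rho_j$, let $\pi_j$ be the corresponding maximizer, and put
\[
\delta=\min_j\delta_j>0,\qquad J=\{j:\delta_j=\delta\}.
\]
Note that $h_j(\delta)\leq\rho_j$ for all $j$, with equality exactly for $j\in J$.

\subsection{Codewords of Small Weight}\hfill\\
The following lemma will rule out linear relations between codewords of small weight.

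\begin{lemma}\label{lem:entropy}
Let $j\in J$.
\begin{enumerate}
\item If $X$ has law $\pi_j$ and $1\leq a<j$, then $\ent(X\mid p^aX)<\rho_a$.
\item Let $j_1,\ldots,j_r\in J$, let $Y_1,\ldots,Y_r$ be independent with laws $\pi_{j_1},\ldots,\pi_{j_r}$, and let $c_1,\ldots,c_r\in\Z$. If $\sum_ic_iY_i$ has law $\pi_j$, then there is an index $l$ with $c_l\equiv\pm1\pmod{p^{j_l}}$ and $c_i\equiv0\pmod{p^{j_i}}$ for all $i\neq l$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Put $y=p^{s-a}$. Let $Z\in(-y/2,y/2]$ be the residue of $X$ modulo $y$, which carries the same information as $p^aX$, and let $X'=X-Z\in U_a$. We claim that $\E\LW(X')\leq\E\LW(X)$.

Condition on $Z=z$, where by symmetry $z\geq0$, and write $X'=by$ with an integer $-p^a/2\leq b<p^a/2$. Then $\LW(X')=|b|y$, while $\LW(X)=by+z$ for $b\geq0$ and $\LW(X)=|b|y-z$ for $b<0$. The map $b\mapsto-b-1$ sends the negative values injectively to non-negative ones. It does not increase $\LW(X)$, as $2z\leq y$, and so it does not decrease the probability. Hence $b\geq0$ is at least as likely as $b<0$, which proves the claim.

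It follows that $\ent(X')\leq h_a(\delta)\leq\rho_a$. Moreover, $X'$ and $Z$ are not independent: for $0\leq z\leq y/2$, the ratio of the conditional probabilities of $X'=-y$ and $X'=0$ is $e^{-\beta(y-2z)}$, and this differs for $z=0$ and $z=p^{s-j}$. Thus $\ent(X\mid p^aX)=\ent(X'\mid Z)<\ent(X')\leq\rho_a$.

(2) The support of $c_iY_i$ is the subgroup $c_iU_{j_i}$, and the support of the sum is the largest of these subgroups. So $c_lU_{j_l}=U_j$ for some $l$, and $c_l$ is $p^a$ times a unit, with $a=j_l-j$. If $a>0$, then (1) gives
\[
\rho_j=\ent\Big(\sum_ic_iY_i\Big)\geq\ent(p^aY_l)=\rho_{j_l}-\ent(Y_l\mid p^aY_l)>\rho_{j_l}-\rho_a\geq\rho_j,
\]
a contradiction. Hence $j_l=j$ and $c_l$ is a unit. The variable $c_lY_l$ takes the value $0$ with probability $\pi_j(0)$, and every other value with smaller probability. The whole sum also vanishes with probability $\pi_j(0)$. So $\sum_{i\neq l}c_iY_i$ is identically zero, and $c_iU_{j_i}=0$ for $i\neq l$. Finally, $c_lY_l$ has law $\pi_j$, so multiplication by $c_l$ preserves Lee weights on $U_j$. This forces $c_l\equiv\pm1\pmod{p^j}$.
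\end{proof}

\begin{proposition}\label{prop:structure}
Under \eqref{eq:rates}, $\LD(\code)/n\to\delta$ in probability. Moreover, with probability tending to $1$, the nonzero codewords of weight at most $\LD(\code)+M$ can be listed as $\pm x_1,\ldots,\pm x_r$ in such a way that
\begin{enumerate}
\item $x_i$ has order $p^{j_i}$ with $j_i\in J$;
\item every element of $U_{j_1}\times\cdots\times U_{j_r}$ is a column of the matrix with rows $x_1,\ldots,x_r$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Theta:(\Zq)^n\to G$ be a uniformly random homomorphism. It is surjective with probability at least $\prod_{i\geq1}(1-2^{-i})>1/4$, and conditionally on this event its kernel is distributed as $\code$. It therefore suffices to prove the statement for $\ker\Theta$, whose elements we now call codewords.

Call nonzero vectors $x_1,\ldots,x_r$ \emph{independent} if the sum of the cyclic groups $\langle x_i\rangle$ is direct. If their orders are $p^{j_i}$, then $x_i=p^{s-j_i}y_i$ with $y_1,\ldots,y_r$ part of a basis. So the events $\Theta x_i=0$ are independent, with probabilities $|p^{s-j_i}G|^{-1}$. If $W$ is a submodule and $x$ has order $p^a$ modulo $W$, then
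\begin{equation}\label{eq:conditional}
\prob(\Theta x=0\mid\Theta W=0)\leq|p^{s-a}G|^{-1}.
\end{equation}
Indeed, $\Theta x$ is conditionally uniform on a subgroup of $G$. This subgroup contains $p^{s-a}G$, because $\Zq$ is self-injective and so some linear form vanishing on $W$ maps $x$ to $p^{s-a}$.

\emph{Step 1: there are few codewords near the threshold.} Let $V_j(t)$ count the vectors of order $p^j$ and weight at most $t$. The expected number of nonzero codewords of weight at most $t$ is
\[
E(t)=\sum_jV_j(t)\,|p^{s-j}G|^{-1}.
\]
Since $\frac1n\log V_j(\tau n)\to h_j(\tau)$ for $\tau>0$, we have $E(\tau n)\to0$ for $\tau<\delta$ and $E(\tau n)\to\infty$ for $\tau>\delta$. Fix $0<\varepsilon<1$, and let $t$ be the least integer with $E(t)\geq q/\varepsilon$. Then $t/n\to\delta$.

A vector of order $p^j$ and weight $t'+1$ has at least $(t'+1)/M$ nonzero entries. Erasing any of them, apart from one fixed entry of order $p^j$, gives a vector counted by $V_j(t')$, and each such vector arises in at most $nq$ ways. Hence $V_j(t'+1)\leq\kappa V_j(t')$ for $t'\geq\delta n/2$ and large $n$, where $\kappa$ depends only on $q$ and $\delta$. As $E(t-1)<q/\varepsilon$, we get $E(t+M)\leq A:=\kappa^{M+1}q/\varepsilon$.

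Call a nonzero vector \emph{light} if its weight is at most $t+M$, and put $m=\lceil A/\varepsilon\rceil$. With probability at least $1-\varepsilon$ there are at most $m$ light codewords.

\emph{Step 2: independent light codewords are typical.} Let $\eta>0$ be small enough in terms of $q$, $m$ and the $R_i$. Call a tuple of $r\leq m$ light vectors of orders $p^{j_1},\ldots,p^{j_r}$ \emph{typical} if all $j_i\in J$ and the empirical distribution of its $n$ columns has total variation distance less than $\eta$ from $\pi_{j_1}\times\cdots\times\pi_{j_r}$.

Consider a distribution on $\prod_iU_{j_i}$ whose marginals have mean weight at most $\delta$. Its entropy is at most $\sum_i\rho_{j_i}$, with equality only if all $j_i\in J$ and it is the above product. By compactness and the method of types, for some $c>0$ there are at most $\exp(n(\sum_i\rho_{j_i}-c))$ atypical light tuples with these orders, once $n$ is large. So the expected number of atypical independent tuples of at most $m$ light codewords is $o(1)$.

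\emph{Step 3: partial dependencies are unlikely.} Let $W$ be generated by at most $m$ vectors. We claim that, uniformly in $W$,
\begin{equation}\label{eq:partial}
\sum_x\prob(\Theta x=0\mid\Theta W=0)=o(1),
\end{equation}
where $x$ runs over the typical light vectors with $x\notin W$ and $\langle x\rangle\cap W\neq0$. Such an $x$ has order $p^j$ with $j\in J$, and order $p^a$ modulo $W$ with $1\leq a<j$. There are at most $q^m$ choices for $p^ax\in W$. Given $p^ax$ and the empirical distribution of $x$, the number of choices for $x$ is at most $\exp(n\ent(X\mid p^aX))$, where $X$ has that distribution. By Lemma \ref{lem:entropy}(1) and continuity, this is at most $\exp(n(\rho_a-c'))$ for some $c'>0$, if $\eta$ is small. There are only polynomially many empirical distributions, so \eqref{eq:conditional} proves the claim.

\emph{Step 4: the threshold is reached.} Let $Y$ count the typical codewords of weight at most $t$. By Step 2, $\E Y\geq q/\varepsilon-o(1)$. Condition on one such vector $x$ being a codeword. The vectors independent of $x$ contribute at most $\E Y$ to the conditional expectation of $Y$. The multiples of $x$ contribute at most $q$, and the remaining vectors contribute $o(1)$ by \eqref{eq:partial}. Thus $\operatorname{Var}Y\leq(q+o(1))\E Y$, and Chebyshev's inequality gives $\prob(Y=0)\leq\varepsilon+o(1)$. So the minimum distance is at most $t$ with probability at least $1-\varepsilon-o(1)$. As $\varepsilon$ is arbitrary and $E(\tau n)\to0$ for $\tau<\delta$, the first assertion follows.

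\emph{Step 5: the list of light codewords.} The expected number of independent $r$-tuples of light codewords is at most $A^r$. Combining this with \eqref{eq:partial} and the previous steps, the following hold with probability at least $1-2\varepsilon-o(1)$. The minimum distance is at most $t$. There are at most $m$ light codewords, and every independent tuple of them is typical. If $W$ is generated by such a tuple, then every light codeword $x$ with $\langle x\rangle\cap W\neq0$ lies in $W$.

Choose a maximal independent tuple $x_1,\ldots,x_r$ of light codewords. By maximality, every light codeword has the form $x=\sum_ic_ix_i$. Its empirical distribution is within $\eta$ of some $\pi_j$ with $j\in J$. It is also within $\eta$ of the law of $\sum_ic_iY_i$, in the notation of Lemma \ref{lem:entropy}. Only finitely many laws occur here, so for small $\eta$ the two laws coincide, and Lemma \ref{lem:entropy}(2) gives $x=\pm x_l$ for some $l$. If $\eta$ is also smaller than every atom of the product laws, then every possible column occurs. It remains to discard the $x_i$ whose weight exceeds the minimum distance by more than $M$, and to let $\varepsilon\to0$.
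\end{proof}

\subsection{Optimal Codes}\hfill\\
We can now decide when a long random code attains an invariant bound.

\begin{theorem}\label{thm:length}
Fix $q$, and let $\code$ be a uniformly random code of a subtype satisfying \eqref{eq:rates}. With probability tending to $1$ as $n\to\infty$:
\begin{enumerate}
\item $\LD(\code)=D(\code)$ if and only if $\code$ has a codeword of minimum Lee weight and of order at most $4$;
\item some code of the same length and subtype has a larger minimum Lee distance.
\end{enumerate}
In particular, the optimal codes of any bound depending only on $q$, the length and the subtype are sparse.
\end{theorem}
\begin{proof}
Units act as $\pm1$ on the elements of order at most $4$. So a word of order at most $4$ keeps its weight under every scaling, which proves the ``if'' direction of (1) for all codes.

Now let $x_1,\ldots,x_r$ be as in Proposition \ref{prop:structure}, and put $d=\LD(\code)$. Any change in a single position lowers a weight by at most $M$. Hence all nonzero codewords other than the $\pm x_i$ still have weight greater than $d$ after such a change. Choose a position in which the column is $(p^{s-j_1},\ldots,p^{s-j_r})$.

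Multiply this position by $v=2$ if $p$ is odd, and by $v=3$ if $p=2$. Among the elements of order $p^j$, the least weight is attained exactly at $\pm p^{s-j}$, and $v\not\equiv\pm1\pmod{p^j}$ whenever $p^j\geq5$. So no $x_i$ loses weight, and each $x_i$ of order at least $5$ gains weight. If no word of weight $d$ has order at most $4$, we conclude that $D(\code)>d$.

For (2), choose a second position in which the column is zero, and overwrite it with a copy of the first position. This linear map increases the weight of each $x_i$, so it sends every nonzero codeword to a vector of weight greater than $d$. In particular it is injective on $\code$, and the image has the same subtype.
\end{proof}

\begin{corollary}\label{cor:free}
Fix $q=p^s$, and consider the free codes of rank $K$ with $K/n\to R\in(0,1)$.
\begin{enumerate}
\item If $q\leq4$, then every code satisfies $\LD(\code)=D(\code)$.
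\item If $p\geq5$, or if $p=2$ and $s\geq3$, then the optimal codes of every invariant bound are sparse.
\item Let $p=3$ and $s\geq2$. If $\delta_1<\delta_j$ for all $j\geq2$, which holds for all sufficiently small $R$, then the optimal codes of the invariant bound
\[
\LD(\code)\leq3^{s-1}\HD(\code)
\]
are dense. If $\delta_j<\delta_1$ for some $j$, which holds for all $R$ sufficiently close to $1$, then the optimal codes of every invariant bound are sparse.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (1) is clear. Here $\rho_j=j(1-R)\log p$. By Proposition \ref{prop:structure} and Theorem \ref{thm:length}, sparsity holds as soon as $p^j\geq5$ for all $j\in J$. This settles $p\geq5$.

Let $p=2$ and $s\geq3$. Under suitable bijections with $\{0,1\}^j$, the Lee weights on $U_1$, $U_2$ and $U_3$ become
\[
\frac q2\,b_1,\qquad\frac q4\,(b_1+b_2),\qquad\frac q8\,(b_1+b_2+2b_3).
\]
Let the bits be independent with mean $x<1/2$ and entropy $(1-R)\log2$ each. We obtain distributions on $U_j$ of mean weight $xq/2$ and entropy $\rho_j$. For $j=1,2$ they are proportional to $e^{-\beta\LW(\cdot)}$, so $\delta_1=\delta_2=xq/2$. For $j=3$ the points $(1,1,0)$ and $(0,0,1)$ have equal weights but different probabilities. This distribution is not the maximizer, so $h_3(xq/2)>\rho_3$ and $\delta_3<\delta_1$. Hence $1,2\notin J$.

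Let $p=3$. The displayed bound is \eqref{eq:ald1}. If $J=\{1\}$, then with high probability a word $c$ of minimum Lee weight lies in the socle, and $\LW(c)=3^{s-1}\HW(c)\geq3^{s-1}\HD(\code)$. If $1\notin J$, we have sparsity as above. As $R\to0$ we have $\delta_j\to\frac q4(1-3^{-2j})$, and this limit is strictly smallest for $j=1$. Finally, distributions on $\{0,\pm3^{s-2}\}$ show that $h_2(\tau)\geq h_1(3\tau)$, and $h_1(3\tau)/h_1(\tau)\to3$ as $\tau\to0$. For $R$ close to $1$ this gives $h_2(\delta_1)>2\rho_1=\rho_2$, that is, $\delta_2<\delta_1$.
\end{proof}

\section{Comparison of the Bounds}\label{sec:comparison}

Table \ref{tab:compare} lists the bounds for free codes with $\HD(\code)=n-K+1$. In the last column we take $S$, respectively $T$, to be the set of all positions. For $(12,3,121)$ we use the first part of Theorem \ref{thm:bound} with $i=0$, $t=44$ and $N=13$. In the other rows we use the second part with $\gamma_n\leq(n!)^{1/n}$, which in this form is the continuous version of the sphere-packing bound.

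\begin{table}[ht]
\begin{tabular}{|c||c|c|c|}
\hline
$(n,K,q)$&Filtration $F$ \cite{BW}&Alderson \cite{alderson}&Theorem \ref{thm:bound}\\
\hline\hline
$(8,3,49)$&$112$&$77$&$42$\\
$(12,3,121)$&$506$&$308$&$286$\\
$(6,3,125)$&$175$&$125$&$33$\\
$(6,3,5^6)$&$21875$&$15625$&$374$\\
$(4,2,1009)$&$1009$&$757$&$70$\\
\hline
\end{tabular}
\medskip
\caption{Upper bounds on $\LD$ for free codes with $\HD=n-K+1$.}\label{tab:compare}
\end{table}

For other codes, shortening gains a power of $q$ over every bound that depends only on the length and the subtype, including the sphere-packing bound.

\begin{example}
Let $p$ be odd, and let $\code\subseteq\F_p^8$ be the direct sum of the zero-sum code of length $4$ and the repetition code of length $4$. Its generalized Hamming weights are $2,3,4,8$. Both $F(\code)$ and \eqref{eq:ald1} equal $(p+1)/2$. By \eqref{eq:Phi}, the best bound in terms of $n=8$ and $k=4$ is $(\gamma_8+o(1))p^{1/2}$. Corollary \ref{cor:ghw} gives $B_0(\code)=4p^{1/4}$ for large $p$, and shows that $D(\code)$ is of order $p^{1/4}$.
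\end{example}

\section{Conclusions and Future Work}\label{sec:conclusions}

Shortened filtration subcodes determine the best invariant bound up to a factor $60n/\HD(\code)$ for every code, and up to a factor $1+o(1)$ for almost all codes of fixed length and rank $0<K<n$ over large rings. For such codes, no invariant bound has dense optimal codes as $p$ or $s$ grows. For long free codes of limiting rate in $(0,1)$ over a fixed ring with $q\geq5$, density is possible only for $p=3$, where it does occur at small rates. Bounds that are not invariant, such as the one using the exact column Lee weight in \cite{BW}, are outside the scope of these statements.

Three questions remain. We do not know whether \emph{every} MDS code of fixed length $n$ and dimension $0<k<n$ over $\F_p$ satisfies $D(\code)=(\gamma_n+o(1))p^{1-k/n}$. We have not determined the density for $p=3$ at rates where $\delta_1=\min_{j\geq2}\delta_j$, although the criterion of Theorem \ref{thm:length} still holds there. Lastly, it would be interesting to find the true size of the factor in Theorem \ref{thm:every}. It cannot be an absolute constant: the zero-sum code over $\F_p$ of length $n\geq p$ has $D(\code)=2$ and $B_0(\code)\geq e\log p$.

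\end{document}
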